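# The Multivariate k-Nearest Neighbor Forecast without Stationarity or Mixing: Confidence Intervals at the Last Observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals for nonparametric forecasts are usually justified by stationarity and mixing, or by a specific model of nonstationarity. We show that one-step nearest neighbor forecasts made at the last observation need neither. We assume a smooth, correctly specified regression whose errors have bounded conditional third moments and a regular conditional variance. We also assume that one regressor has a smooth density given the past and the other regressors.

Assumptions on long-run behavior are replaced by an event read from the data: the neighbors lie within a power of $1/\log n$, the last regressor has at most polynomial size, and the local design is nondegenerate. When $k$ exceeds a power of $\log n$, the probability that this event occurs and the usual interval, enlarged by a bias bound, misses is at most the nominal level plus a vanishing error. The bound is uniform over all such processes. Coverage is asymptotically exact when the event has probability tending to one and the bias is negligible. For independent innovations and fixed $k$, we prove a similar comparison with an independent sample. For log-Lipschitz densities, its radius threshold $1/\log n$ is sharp.

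**Keywords:** Multivariate k-nearest neighbor - Nonstationary time series - Unit roots - Asymptotic normality - Confidence intervals - Forecasts.

## 1 Introduction

A forecaster seldom knows whether an economic indicator is stationary, integrated, slowly trending or subject to changes in volatility. Nearest neighbor methods are attractive because the forecast can be computed without deciding: one finds the past dates that resemble the present and averages what followed. The theory of the associated confidence intervals, however, requires the decision.

Guégan and Rakotomarolahy (2009) set out to forecast without Gaussianity, linearity or stationarity. Their central limit theorem, which follows Mack (1981) and Yakowitz (1987), is stated at a fixed point for a stationary $\phi$-mixing series. Their application is different. It evaluates the estimate at the last observation, includes trending series, and uses a few neighbors chosen from the data. They leave the nonstationary case as an extension. This paper gives a theory of such forecasts that has no stationarity, mixing or recurrence assumption.

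Several nonstationary theories exist. Yakowitz (1993) and Sancetta (2009) prove consistency of nearest neighbors for recurrent Markov chains. Karlsen and Tjøstheim (2001) obtain normal limits for kernel estimates on a class of null recurrent chains. Wang and Phillips (2009) treat integrated regressors through local time, and Duffy (2020) obtains size control uniformly in an autoregressive root. Each of these normal limits concerns a specified class of dynamics. Gao, Hou and Lin (2026) study neighbor radii for dependent samples.

For general adapted regressors, martingale inequalities give error bounds with additional logarithmic factors, as in Delattre and Gaïffas (2011). Normal limits are usually obtained under a stability condition on the design, as in Lai and Wei (1982). The difficulty is that the regressors react to past errors, so selecting neighbors also selects errors. Bhattacharjee, So and Dasgupta (2025) show that this can destroy the consistency of the $k$-NN rule, and that a smoothing condition on the sampling restores it. Evaluation at the last observation adds another selection, which is delicate even in parametric models (Beutner, Heinemann and Smeekes, 2021).

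We show that the last observation also removes the difficulty. Its most recent shock places it at random among many disjoint neighborhoods. The past can determine the region and the radius at which we look, but these choices carry only $O(\log n)$ bits. They cannot bias a sizeable fraction of many more than $\log n$ neighborhoods. Using a density condition to restrain an adaptive process is an idea from smoothed analysis, see Haghtalab, Roughgarden and Shetty (2021). Here it gives the limit law itself, with the ordinary normal and Student critical values. To our knowledge, this is the first such result for nonparametric forecasts that is uniform over unrestricted long-run dynamics. The price is a correctly specified conditional mean and the local regularity conditions stated below.

Section 2 states the main results and shows that a logarithmic condition on the radius is necessary. Section 3 applies them to autoregressions of unknown persistence. Section 4 concludes, and the proofs are in the Appendix.

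## 2 Estimation of a Regression at the Last Observation

Let $(\mathcal F_t)$ be a filtration. We observe adapted regressors $Z_t=(W_t,U_t)\in\mathbb R^{d-1}\times\mathbb R$ and adapted responses

$$Y_{t+1}=m(Z_t)+\xi_{t+1}. \tag{2.1}$$

At date $n$ we want to estimate $m(Z_n)$. The main example is the embedding $Z_t=(X_{t-d+1},\dots,X_t)$, with $U_t=X_t$ and $Y_{t+1}=X_{t+1}$. The vector $W_t$ may also contain other indicators, policy variables or rescaled time.

Let $\mathcal G_t$ be a $\sigma$-algebra with $\mathcal F_{t-1}\vee\sigma(W_t)\subset\mathcal G_t\subset\mathcal F_t$. In the main example, $\mathcal G_t=\mathcal F_{t-1}$. Fix $L\ge2$, $\kappa\ge2$, $\gamma\in[0,1]$ and an integer $p\ge1$. We use the following assumptions, for all $t$.

**(i)** Given $\mathcal G_t$, the variable $U_t$ has a positive, locally absolutely continuous density $q_t$ with

$$\int|q_t'|\le L,\qquad |q_t'|\le L\,q_t\,[\log(e+1/q_t)]^{\gamma}. \tag{2.2}$$

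**(ii)** $E[\xi_{t+1}\mid\mathcal F_t]=0$ and $E[|\xi_{t+1}|^3\mid\mathcal F_t]\le L$. The variance $\sigma_t^2=E[\xi_{t+1}^2\mid\mathcal F_t]$ equals $v_t(U_t)$, where $v_t$ is a $\mathcal G_t$-measurable $L$-Lipschitz function with values in $[1/L,L]$.

**(iii)** $m$ is $L$-Lipschitz. For every $z$ there is a polynomial $P_z$ of degree less than $p$ such that $|m(z')-P_z(z')|\le L\|z'-z\|^p$ whenever $\|z'-z\|\le1$.

Assumption (i) holds for Student, Laplace and logistic shocks with $\gamma=0$, and for Gaussian shocks with $\gamma=1/2$. Their location and scale may be any functions of the past, provided the scale is bounded below. The dependence between $\xi_{t+1}$ and $Z_{t+1}$ is otherwise free, and in an autoregression they share the same shock. Assumption (ii) allows breaks in volatility and capped GARCH recursions.

Let $(1),\dots,(k)$ be the dates $t<n$ of the $k$ nearest neighbors of $Z_n$, in order of Euclidean distance, and let $R=\|Z_{(k)}-Z_n\|$. Let $\psi(y)$ be the vector of monomials of degree less than $p$, beginning with $1$, and let $e_1$ be the first coordinate vector. Put

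$$\psi_i=\psi\Big(\frac{Z_{(i)}-Z_n}{R}\Big),\qquad \Gamma=\frac1k\sum_{i=1}^k\psi_i\psi_i^{\top},\qquad w_i=\frac1k\,e_1^{\top}\Gamma^{-1}\psi_i .$$

The forecast is

$$m_n=\sum_{i=1}^k w_i\,Y_{(i)+1}. \tag{2.3}$$

For $p=1$ we have $\Gamma=1$ and $w_i=1/k$, which gives the ordinary $k$-NN forecast. For $p>1$ these are the local polynomial weights on the $k$ neighbors. If $\Gamma$ is singular, we use $w_i=1/k$.

For $0<r\le1$, the event that replaces the usual ergodic assumptions is

$$\mathcal E=\{R\le r,\quad \|Z_n\|\le n^{\kappa},\quad \lambda_{\min}(\Gamma)\ge1/L\}. \tag{2.4}$$

It depends only on the observed regressors. Finally, define

$$\tau^2=\sum_i w_i^2\sigma_{(i)}^2,\qquad T=\frac1\tau\sum_i w_i\xi_{(i)+1},\qquad D=\frac1{\tau^2}\sum_i w_i^2\xi_{(i)+1}^2 .$$

We write $\Phi$ for the standard normal measure. The letter $C$ denotes constants that depend only on $d,p,L,\kappa,\gamma$. Throughout, $n\ge3$ and $1\le k<n$.

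**Theorem 2.1.** *Assume (i) and (ii). There is a constant $C$ such that, with*

$$\delta_1=C\Big(r(\log n)^{2+\gamma}+\frac{(\log n)^6}{k}\Big)^{1/8},$$

*the following holds with probability at least $1-n^{-3}$. For every interval $I\subset\mathbb R$,*

$$P(T\in I,\ \mathcal E\mid\mathcal G_n)\le\Phi(I)+\delta_1,\qquad P(|D-1|>\delta_1,\ \mathcal E\mid\mathcal G_n)\le\delta_1. \tag{2.5}$$

*In particular, $T\to_{\mathcal D}\mathcal N(0,1)$ along any sequence of such processes for which $\delta_1\to0$ and $P(\mathcal E)\to1$.*

The constant does not depend on the process, so the result is uniform over models that approach a unit root at any speed. It is also conditional. In an autoregression, (2.5) holds with the whole history up to date $n-1$ fixed.

For the confidence interval, let $z_{1-\alpha/2}$ be the normal quantile and put

$$\hat\tau^2=\sum_i w_i^2\,(Y_{(i)+1}-m_n)^2,\qquad B=LR^p\sum_i|w_i|,$$

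$$\mathcal I_n=\big[\,m_n-B-z_{1-\alpha/2}\hat\tau,\ \ m_n+B+z_{1-\alpha/2}\hat\tau\,\big]. \tag{2.6}$$

**Corollary 2.1.** *Assume (i)-(iii). With probability at least $1-n^{-3}$,*

$$P(m(Z_n)\notin\mathcal I_n,\ \mathcal E\mid\mathcal G_n)\le\alpha+C\delta_1, \tag{2.7}$$

$$\big|P(m(Z_n)\notin\mathcal I_n\mid\mathcal G_n)-\alpha\big|\le C\big(\delta_1+\sqrt k\,r^p\big)+P(\mathcal E^c\mid\mathcal G_n). \tag{2.8}$$

*The bound (2.8) also holds when $B$ is omitted from (2.6).*

Thus a forecaster who reports (2.6) only when $\mathcal E$ occurs makes a false statement with probability at most $\alpha+C\delta_1+n^{-3}$, whatever the long-run behavior of the series.

The next result concerns a small number of neighbors. It requires no moment condition.

**Theorem 2.2.** *Assume (i) and take $p=1$. Let $(\varepsilon_t)$ be adapted, with each $\varepsilon_{t+1}$ independent of $\mathcal F_t$ and of law $\nu$. There is a constant $C$ such that, with*

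$$\delta_2=C\big(k^3\,r\,(\log n)^{1+\gamma}\big)^{1/8},$$

*each Borel set $A\subset\mathbb R^k$ satisfies, with probability at least $1-n^{-3}$,*

$$P\big((\varepsilon_{(1)+1},\dots,\varepsilon_{(k)+1})\in A,\ \mathcal E\mid\mathcal G_n\big)\le\nu^{\otimes k}(A)+\delta_2. \tag{2.9}$$

*Hence the law of this vector is within $\delta_2+n^{-3}+P(\mathcal E^c)$ of $\nu^{\otimes k}$ in total variation.*

**Corollary 2.2.** *In the setting of Theorem 2.2, let $\xi_{t+1}=s(Z_t)\varepsilon_{t+1}$, where $m$ and $s$ are $L$-Lipschitz and $s\ge1/L$. Fix $k\ge2$, and suppose that $r(\log n)^{1+\gamma}\to0$ and $P(\mathcal E)\to1$.*

1. *If $\nu$ is a centered nondegenerate Gaussian law, the Student interval with $k-1$ degrees of freedom built from the $Y_{(i)+1}$ covers $m(Z_n)$ with probability tending to its nominal level.*
2. *If $\nu$ is continuous, $Y_{n+1}$ lies between the smallest and the largest of the $Y_{(i)+1}$ with probability tending to $(k-1)/(k+1)$.*

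It is not enough that the radius tends to zero.

**Proposition 2.1.** *Let $p=1$, $k\le n^{1/3}$ and $r=r_n$. There are processes satisfying (i) with $\gamma=0$, with each $\xi_{t+1}$ standard normal and independent of $\mathcal F_t$, such that:*

1. *if $\liminf r\log n>0$, then $\liminf P(T>0,\ \mathcal E)>1/2$;*
2. *if $r\log n\to\infty$, then $P(\mathcal E)\to1$ and $T\to+\infty$ in probability.*

Consequently, for fixed $k$ and $\gamma=0$, the error in (2.9) can be made to vanish uniformly over the processes allowed **if and only if** $r\log n\to0$. The examples use a regressor that reacts to past errors. We do not claim this necessity within Markov autoregressions.

## 3 Application: Forecasting a Series of Unknown Persistence

Consider the autoregression

$$X_{t+1}=m(X_{t-d+1},\dots,X_t)+\sigma_t\varepsilon_{t+1}, \tag{3.1}$$

with arbitrary initial values. Each $\varepsilon_{t+1}$ is independent of $\mathcal F_t$. Their common law has mean zero, variance one, a finite third moment and a density as in (i). We suppose that $m$ satisfies (iii) and that $\sigma_t$ is as in (ii). When $p\ge2$, we also suppose that $\sigma_t$ is constant. No contraction or drift condition is imposed.

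### 3.1 Coverage of the intervals

It remains to find when $\mathcal E$ occurs. Let $\mathcal K_n$ be the number of cubes of the unit lattice visited by $Z_1,\dots,Z_n$. Let $\mathcal I_t^0$ be the interval (2.6) at date $t$, with $B$ omitted.

**Proposition 3.1.** *In the model (3.1), fix $0\le H<1$ and take $k=\lfloor t^Q\rfloor$ at date $t$, where*

$$0<Q<\frac{2p\,(1-H)}{2p+d}.$$

1. *Almost surely on the event that $\mathcal K_n=O(n^H)$ and $|X_n|$ grows at most polynomially,*
$$\frac1n\,\#\{t\le n:\ m(Z_t)\in\mathcal I_t^0\}\longrightarrow1-\alpha,$$
*and $\mathcal I_t^0$ has length $O(t^{-Q/2})$ along a set of dates of density one.*
2. *If the increments of $X$ are stationary and integrable, and $E\mathcal K_n=O(n^H)$, then $P(m(Z_n)\in\mathcal I_n^0)\to1-\alpha$.*

The condition is easy to check, because

$$\mathcal K_n\le\big(2\max_{t\le n}|X_t|+2\big)\big(2\max_{t\le n}|X_t-X_{t-1}|+3\big)^{d-1}.$$

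- For a stationary series with moments of all orders, any $H>0$ is allowed. Then $Q$ can approach the optimal exponent $2p/(2p+d)$ of Stone (1980).
- For a Gaussian ARIMA$(d-1,1,0)$ series without drift, any $H>1/2$ is allowed.
- Any path with $|X_n|=O(n^{H'})$, $H'<H$, and increments of size $n^{o(1)}$ is covered, whether or not the series is recurrent.

One choice of $Q$ therefore gives the same formula and the same limiting coverage in all these cases, provided $H'$ is at most the chosen bound. A linear trend in levels has $\mathcal K_n$ of order $n$ and is not covered by the proposition. The bound (2.7) remains true for it, but close neighbors need not exist.

### 3.2 Choice of the number of neighbors and of the dimension

The exceptional event in Corollary 2.1 has probability at most $n^{-3}$. Its bounds therefore hold for all $k<n$ simultaneously with probability at least $1-n^{-2}$. They are conditional on $\mathcal G_n$, so $k$ may be chosen by any rule that uses the data up to date $n-1$, including cross-validation. The error terms are then evaluated at the chosen $k$. The same applies to a choice among finitely many embedding dimensions, provided each satisfies the assumptions.

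## 4 Conclusion

Under correct specification and local regularity, the validity of nearest neighbor intervals at the last observation is governed by observable quantities, chiefly the distance to the neighbors. The persistence of the series determines how many close neighbors are available. It does not change the critical values.

We have not optimized the exponents or the constants, so the bounds do not certify coverage in short samples. For growing $k$, a gap remains between the necessary and the sufficient powers of $\log n$. Multistep forecasts, unbounded volatility and misspecified conditional means are not treated.

## APPENDIX: Proofs

Write $\ell=\log n$. By (2.2), $q_t\le L$. If $r<n^{-2}$, then $P(R\le r\mid\mathcal G_n)\le2Lnr\le2L\sqrt r$, and both theorems hold. We therefore assume $r\ge n^{-2}$. We may also assume that the claimed error is small, and hence that $n$ is large.

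We use three standard inequalities.

- If a martingale $S$ has increments bounded by $K$ and predictable variance $V$, then $P(S\ge x,\ V\le v)\le\exp(-x^2/(2v+2Kx))$ (Freedman, 1975). Take a union bound over dyadic values of $v$. For polynomially many martingales of length at most $n$, it shows that with probability at least $1-n^{-4}$ all satisfy
$$|S|\le C\big(\sqrt{V\ell}+K\ell\big). \tag{4.1}$$
- If each of at most $N$ successive trials succeeds with conditional probability at most $\pi$, the exponential Markov inequality gives
$$P(\text{at least }x\text{ successes})\le\exp(2N\pi-x). \tag{4.2}$$
- The average of $M$ independent indicators exceeds its mean by $\delta$ with probability at most $e^{-2\delta^2M}$ (Hoeffding, 1963).

Let $\Lambda$ be the set of points of $n^{-20}\mathbb Z^d$ with norm at most $n^\kappa+1$. Let $Z^\circ$ be $Z_n$ with each coordinate rounded down to this lattice. The neighbors and the radius of a point $z\in\Lambda$ are defined using the dates $t\le n-2$. Let $\mathcal B$ be the set of multiples of $\rho=n^{-C_0}$ in $(0,3r]$, where $C_0\ge20$ is a large constant. Both $\Lambda$ and $\mathcal B$ have polynomial size.

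Fix a multiple $\Delta$ of $n^{-20}$ in $[7r,8r]$. A *row* is a family of $M$ points $z_j=z+(0,j\Delta)$, $j=1,\dots,M$, all in $\Lambda$. The balls of radius $3r$ around these points are disjoint. Their last coordinates lie in an interval $\mathcal U$ of length at most $8Mr$. A date $t$ is *active* for the row if $\sup_{\mathcal U}q_t\ge n^{-\kappa-5}$. This is a $\mathcal G_t$-measurable property.

The first lemma reduces both theorems to counting along rows.

**Lemma 4.1.** *Assume (i), and let $Mr\ell^\gamma$ be smaller than a suitable constant. For an active date,*

$$\sup_{\mathcal U}q_t\le(1+\eta)\inf_{\mathcal U}q_t,\qquad \eta=CMr\ell^\gamma. \tag{4.3}$$

*Moreover, the following hold on an event of $\mathcal F_{n-1}$ of probability at least $1-Cn^{-4}$.*

1. *For every row, every date $t<n$ with $U_t\in\mathcal U$ is active.*
2. *Any two distances $\|Z_t-z\|\le1$ and $\|Z_{t'}-z'\|\le1$, with distinct dates $t,t'<n$ and $z,z'\in\Lambda$, differ by more than $\rho$.*
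3. *Given $\mathcal G_n$, except with probability $C(r+1/n)$, the event $\mathcal E$ implies that $R\ge n^{-2}$ and that $Z^\circ$ has the same ordered $k$ neighbors as $Z_n$, with radius in $[n^{-3},2r]$.*
4. *If an $\mathcal F_{n-1}$-measurable function $h:\Lambda\to[0,1]$ has average at most $\beta$ on every row, then*
$$E\big[h(Z^\circ)1\{\|Z_n\|\le n^\kappa\}\mid\mathcal G_n\big]\le\beta+CMr.$$

**Proof 4.1.** As long as $q_t\ge n^{-\kappa-5}/2$, (2.2) gives $|(\log q_t)'|\le C\ell^\gamma$. Integrating from a maximum point of $q_t$ on $\mathcal U$ proves (4.3).

*Item 1.* The probability that some $t<n$ has $|U_t|\le2n^\kappa$ and $q_t(U_t)<n^{-\kappa-5}$ is at most $4n^{-4}$.

*Item 2.* Take $t'<t$ and condition on $\mathcal G_t$. A spherical shell of width $2\rho$ and radius at most $2$ meets a line in a set of length at most $C\sqrt\rho$. The total probability of failure is therefore at most $Cn^2|\Lambda|^2\sqrt\rho$, which is at most $n^{-4}$ for large $C_0$.

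*Item 3.* Except with probability $Ln^{-4}$, the values $U_t$, $t<n$, are at least $n^{-6}$ apart. Now condition on $\mathcal G_n$. The difference $\|Z_t-Z_n\|^2-\|Z_{t'}-Z_n\|^2$ is affine in $U_n$, with slope at least $2n^{-6}$ in absolute value. Hence all these differences exceed $n^{-10}$ in absolute value, except with probability $Cn^{-2}$.

Except with a further probability $2Lr+2L/n$, we have $\|Z_{n-1}-Z_n\|>r$, and no earlier point is within $n^{-2}$ of $Z_n$. Rounding changes each squared distance below $1$ by $O(n^{-20})$. It therefore preserves the ordered neighbors.

*Item 4.* Extend $h$ by zero, and let $\tilde h(u)$ be its value at the rounding of $(W_n,u)$. The function $g(u)=q_n(u)1\{\|(W_n,u)\|\le n^\kappa\}$ has total variation at most $3L$. Thus

$$\int\tilde h\,g=\int\tilde h(u+j\Delta)\,g(u+j\Delta)\,du\le\int\tilde h(u+j\Delta)\,g(u)\,du+3LM\Delta .$$

Averaging over $j=1,\dots,M$ gives the result. ∎

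The second lemma is a discrete analogue of Knight's (1971) theorem on orthogonal martingales. Its proof uses Lindeberg's replacement method.

**Lemma 4.2.** *Assume (ii), and let $0<\delta<1/2$. Let $a_{t,j}$, $j\le M$, be $\mathcal F_t$-measurable with $|a_{t,j}|\le\delta^4$. Suppose that for each $t$ at most one of them is nonzero. Put $S_j=\sum_t a_{t,j}\xi_{t+1}$ and $V_j=\sum_t a_{t,j}^2\sigma_t^2$. For each interval $I$, with probability at least $1-e^{-\delta^4M/C}$,*

$$\#\{j:\ S_j\in I,\ |V_j-1|\le\delta^3\}\le(\Phi(I)+C\delta)M.$$

**Proof 4.2.** Let $\bar v=1+\delta^3$. Stop each sum just before its accumulated variance would exceed $\bar v$. This does not affect the indices being counted.

Choose $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $I$ and to $0$ at distance $\delta$ from $I$, with $|\varphi^{(i)}|\le C\delta^{-i}$ for $i\le3$. Let $G$ be standard normal and put

$$\Psi(s,v)=E\,\varphi\big(s+\sqrt{\bar v-v}\,G\big).$$

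Consider the process obtained by evaluating $\sum_j\Psi$ at the partial sums of $(S_j,V_j)$. It starts at a value at most $(\Phi(I)+C\delta)M$.

At date $t$ only one term changes. Let $a$ be its coefficient. Its conditional mean would be unchanged if $\xi_{t+1}$ were normal with variance $\sigma_t^2$. Taylor's formula therefore bounds its drift by $C\delta^{-3}|a|^3$. Since $\sum_{t,j}a_{t,j}^2\le2LM$, the total drift is at most $C\delta M$.

The centered increments are bounded by $1$, and their conditional variances sum to at most $C\delta^{-2}M$. By Freedman's inequality, the martingale part is at most $\delta M$ with the stated probability. Each index being counted has final value $\Psi(S_j,V_j)\ge1-\delta^3\|\varphi''\|_\infty\ge1-C\delta$. The bound follows. ∎

**Proof 4.3 (Theorem 2.1).** Define $\delta$ and $M$ by

$$c_0\delta^8=r\ell^{2+\gamma}+\ell^6/k,\qquad M=\lceil C_1\ell/\delta^4\rceil .$$

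The constant $C_1$ is chosen large, and then $c_0$ small. Put $\zeta=\delta^4/\ell$ and $K=\delta\sqrt k/\ell$. Then

$$\eta+\sqrt{\ell/k}\le\zeta. \tag{4.4}$$

Define $\Gamma(z)$, $T(z)$ and $D(z)$ for $z\in\Lambda$ as they were defined for $Z_n$. Call $z$ *admissible* if its radius lies in $[n^{-3},2r]$ and $\lambda_{\min}(\Gamma(z))\ge1/(2L)$.

*a) The balls of a row have nearly the same design.* For a row and $b\in\mathcal B$, put

$$\psi_{t,j}=\psi\big((Z_t-z_j)/b\big)\,1\{\|Z_t-z_j\|\le b\},$$

$$G_j=\sum_{t\le n-2}\psi_{t,j}\psi_{t,j}^\top,\qquad \Sigma_j=\sum_{t\le n-2}\sigma_t^2\,\psi_{t,j}\psi_{t,j}^\top .$$

The first entry of $G_j$ is the number of points in ball $j$. By Lemma 4.1, only active dates contribute.

Let $\bar G_j$ and $\bar\Sigma_j$ be the sums, over active dates, of the conditional expectations given $\mathcal G_t$. Let $\bar N_j$ be the first entry of $\bar G_j$. By (4.1), simultaneously for all rows and radii,

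$$\|G_j-\bar G_j\|+\|\Sigma_j-\bar\Sigma_j\|\le C\Big(\sqrt{\bar N_j\ell}+\ell\Big).$$

The balls are translates in the direction of $U_t$. Hence (4.3) and the Lipschitz property of $v_t$ give

$$\|\bar G_j-\bar G_{j'}\|+\|\bar\Sigma_j-\bar\Sigma_{j'}\|\le C\eta\bar N_{j'} .$$

Suppose that some ball $j^*$ contains exactly $k$ points. Then $\bar N_{j^*}\le2k$, and (4.4) gives

$$\|G_j-G_{j^*}\|+\|\Sigma_j-\Sigma_{j^*}\|\le C\zeta k\quad\text{for all }j. \tag{4.5}$$

In particular, every ball of the row contains at most $k+C\zeta k\le2k$ points.

*b) Bounds on the errors.* For each row and each $b$, consider the first $2kM$ dates that fall in its balls. Each has $|\xi_{t+1}|>K$ with conditional probability at most $L/K^3$, and $2kL/K^3\le\delta/4$. By (4.2), at most $\delta M$ of them do so, except with probability $e^{-\delta M/2}$.

Let $\xi'=\xi\,1\{|\xi|\le K\}$. Assumption (ii) gives

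$$|E[\xi'_{t+1}\mid\mathcal F_t]|\le L/K^2,\qquad |E[\xi_{t+1}'^2\mid\mathcal F_t]-\sigma_t^2|\le L/K,\qquad E[\xi_{t+1}'^4\mid\mathcal F_t]\le LK .$$

Apply (4.1) to all balls and shells with center $z_j\in\Lambda$ and radii in $\mathcal B$, for every scale $b$. If such a set contains $N\le2k$ points, the sums over its dates satisfy

$$\Big\|\sum\psi_{t,j}\,\xi'_{t+1}\Big\|\le C\big(\sqrt{N\ell}+K\ell+N/K^2\big)\le C\big(\sqrt{N\ell}+\delta\sqrt k\big), \tag{4.6}$$

$$\Big\|\sum\psi_{t,j}\psi_{t,j}^\top(\xi_{t+1}'^2-\sigma_t^2)\Big\|\le C\big(\sqrt{kK\ell}+K^2\ell+k/K\big)\le C\delta k. \tag{4.7}$$

*c) Normal frequencies for fixed parameters.* Apply Lemma 4.2 with $a_{t,j}=k^{-1/2}c^\top\psi_{t,j}$. Do this for every row, every $b\in\mathcal B$, every vector $c$ of norm at most $C$ with coordinates in $n^{-1}\mathbb Z$, and every interval with endpoints in $(\delta\mathbb Z\cap[-1/\delta,1/\delta])\cup\{\pm\infty\}$. The condition $|a_{t,j}|\le\delta^4$ holds for small $c_0$.

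There are polynomially many choices. For large $C_1$, all the conclusions of a), b) and c) therefore hold together with probability at least $1-Cn^{-4}$. Enlarging an interval to the grid adds at most $C\delta$ to its normal measure, so the conclusion of Lemma 4.2 then holds for every interval. From now on the parameters may depend on the data.

*d) Choice of the parameters.* In a given row, let $z_{j^*}$ be the admissible point with the largest radius. If there is none, there is nothing to count. Let $b$ be this radius rounded up to $\mathcal B$. By item 2 of Lemma 4.1, ball $j^*$ contains exactly $k$ points, so (4.5) applies. Also $\lambda_{\min}(G_{j^*}/k)\ge1/(3L)$.

The neighbors of any admissible $z_j$ are the points of ball $j$, less those of a shell with radii in $\mathcal B$ that contains at most $C\zeta k$ points. Let $G_j'$ and $\Sigma_j'$ be the matrices restricted to these neighbors. They also satisfy (4.5).

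Local polynomial weights do not depend on the scale used in $\psi$. The normalized weights at $z_j$ are therefore

$$\frac{w_t}{\tau}=\frac{c_j^\top\psi_{t,j}}{\sqrt k},\qquad c_j=\frac{u_j}{(u_j^\top\Sigma_j'u_j/k)^{1/2}},\qquad u_j=(G_j'/k)^{-1}e_1 .$$

The matrices $G_j'/k$ and $\Sigma_j'/k$ are bounded and uniformly positive definite. Hence $\|c_j\|\le C$ and $\|c_j-c_{j^*}\|\le C\zeta$.

Let $c$ be $c_{j^*}$ rounded to the grid, and use the sums $S_j,V_j$ of c). Since $c_{j^*}^\top\Sigma_{j^*}c_{j^*}=k$, we have $|V_j-1|\le C\zeta\le\delta^3$.

Discard the indices whose ball contains an error larger than $K$. There are at most $\delta M$ of them. For every other admissible index, (4.6) gives

$$|T(z_j)-S_j|=k^{-1/2}\Big|(c_j-c)^\top\sum_{\rm ball}\psi_{t,j}\xi_{t+1}-c_j^\top\sum_{\rm shell}\psi_{t,j}\xi_{t+1}\Big|\le C\big(\zeta\sqrt\ell+\sqrt{\zeta\ell}+\delta\big)\le C\delta .$$

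For the same indices, (4.7) gives $|D(z_j)-1|\le C\delta$.

Thus, on every row, the fraction of points that are admissible and have $T(z_j)\in I$ is at most $\Phi(I)+C\delta$. The fraction that are admissible and have $|D(z_j)-1|>C\delta$ is at most $\delta$.

*e) Return to $Z_n$.* Except with probability $Ln^{-5}$, all errors up to date $n-1$ are at most $n^2$ in absolute value. In the situation of item 3 of Lemma 4.1, rounding changes $\Gamma$, $kw_i$ and $k\tau^2$ by $O(n^{-18})$, while $k\tau^2\ge1/L$. So $Z^\circ$ is admissible, and $T$ and $D$ change by at most $1/n$.

Item 4 now gives (2.5) with error $C(\delta+Mr+1/n)\le C\delta$. The convergence in law follows by applying (2.5) to complementary half-lines. ∎

**Proof 4.4 (Corollary 2.1).** The weights reproduce polynomials of degree less than $p$. On $\mathcal E$, (iii) therefore gives

$$|m_n-m(Z_n)-\tau T|\le B.$$

On $\mathcal E$ we also have $1/k\le\sum w_i^2\le L/k$. Hence $\tau$ is of order $k^{-1/2}$, $B\le Cr$ and $B/\tau\le C\sqrt k\,r^p$.

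Outside a subset of $\mathcal E$ of conditional probability $C\delta_1$, Theorem 2.1 gives $|T|\le1/\delta_1$ and $|D-1|\le\delta_1$. Then $|m_n-m(Z_n)|\le C\delta_1$. Each residual $Y_{(i)+1}-m_n$ is thus within $C\delta_1$ of $\xi_{(i)+1}$, and the triangle inequality gives $|\hat\tau/\tau-1|\le C\delta_1$.

Write $z=z_{1-\alpha/2}$. If (2.6) misses, then $|T|>z(1-C\delta_1)$, and (2.7) follows from (2.5). With or without $B$ in the interval, a miss implies $|T|>z(1-C\delta_1)-B/\tau$, and coverage implies $|T|\le z(1+C\delta_1)+2B/\tau$. Applying (2.5) to both events proves (2.8). ∎

**Proof 4.5 (Theorem 2.2).** Define $\delta$ by $c_0\delta^8=k^3r\ell^{1+\gamma}$, and put

$$J=\lceil4k^2/\delta^3\rceil,\qquad M=\lceil C_1J\ell/\delta^2\rceil,\qquad N=\lceil\delta^2M/k\rceil .$$

Again $C_1$ is chosen large and then $c_0$ small. We obtain

$$\frac{4k}{\delta}\le\frac{NJ}{M}\le\frac{16k}{\delta},\qquad J\Big(\frac NM\Big)^2\le32\delta,\qquad(\eta+12LMr)\,NJ\le\frac{\delta^2M}{2}. \tag{4.8}$$

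For a given row, call $t\le n-2$ a *hit* if $\|Z_t-z_j\|\le3r$ for some $j$. This $j$ is its *label*, and the distance is its *value*.

A *scheme* consists of a row, thresholds $b_1\le\dots\le b_J$ in $\mathcal B$, and integers $N_1,\dots,N_J$ in $[0,N]$. Since $N\le M\le1/r\le n^2$, there are at most $n^{CJ}$ schemes. Fix one.

A hit is *kept* if its value is at most $b_J$. Its *class* is the first $i$ for which its value is at most $b_i$. A kept date $t$ is *recorded* if it is active and $t-1$ is not kept. Its record, the pair (label, $\varepsilon_{t+1}$), is appended to the list of its class.

*a) Comparison with independent lists.* This step is a quantitative form of Doob's (1936) optional skipping.

Suppose that $t$ is active and $t-1$ is not kept. This event belongs to $\mathcal G_t$. On it, all earlier records are $\mathcal G_t$-measurable, because their dates are at most $t-2$. For a given class, the sets of values of $U_t$ that produce the $M$ labels are translates of each other. By (4.3), each label has conditional probability at most $(1+\eta)/M$ given the class. The innovation $\varepsilon_{t+1}$ is then independent, with law $\nu$.

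Summing over the possible dates, the law of each record, given its class and the earlier classes and records, is at most $1+\eta$ times $\mathrm{Unif}\{1,\dots,M\}\otimes\nu$.

Let $P_0$ be the law of lists of lengths $N_1,\dots,N_J$ with independent entries of this product law. Let $\mathcal A$ be a measurable set of configurations of lists. Consider the $P_0$-probability of $\mathcal A$ given the first $l$ actual records, ignoring any that exceed the prescribed lengths. Divided by $(1+\eta)^l$, this is a supermartingale in $l$. Evaluating it at $l=\sum N_i$ gives

$$P(\text{the lists have lengths }N_i\text{ and belong to }\mathcal A)\le(1+\eta)^{NJ}P_0(\mathcal A). \tag{4.9}$$

Let $P_1$ be the corresponding law with independent Poisson lengths of means $N_i$. Each length equals its mean with probability at least $1/(3\sqrt N)$, so $P_0(\mathcal A)\le(3\sqrt N)^JP_1(\mathcal A)$. Under $P_1$, the sublists carrying different labels are independent.

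*b) Counting labels.* Say that a label is *flagged* in any of the following cases.

1. It has at least $k$ records, and the first $k$ innovations, ordered by class and then by arrival, form a vector in $A$.
2. It has two records in the same class.
3. It has fewer than $k$ records, and $\sum N_i\ge NJ/2$.

Under $P_1$, the first case has probability at most $\nu^{\otimes k}(A)$. The second has probability at most $J(N/M)^2/2\le16\delta$. In the third, the number of records is Poisson with mean at least $2k/\delta$, so Chebyshev's inequality gives the bound $2\delta$.

Combine Hoeffding's inequality with (4.8) and (4.9). The probability that some scheme has its prescribed lengths and more than $(\nu^{\otimes k}(A)+19\delta)M$ flagged labels is at most

$$n^{CJ}\,e^{\delta^2M/2}\,e^{-2\delta^2M}\le n^{-4}.$$

Each of the first $NJ$ kept dates is followed immediately by a hit with conditional probability at most $6LMr$. By (4.2) and (4.8), this happens at most $\delta M$ times, except with probability $e^{-\delta M/2}$. This bound also holds for all schemes together, except with probability $n^{-4}$.

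*c) Choice of the scheme.* In a given row, let $N^*$ be the number of hits with value at most $2r$. We may suppose that $N^*\ge1$. By item 2 of Lemma 4.1, we can choose $b_i$ so that exactly $\min(iN,N^*)$ hits have value at most $b_i$. Let the $N_i$ be the resulting list lengths. By b) and item 1 of Lemma 4.1, at most $\delta M$ kept dates are not recorded. Discard their labels.

Suppose that a remaining point $z_j$ has radius at most $2r$ and an innovation vector in $A$. If its label has at least $k$ records, then its $k$ neighbors are recorded. Either case 2 occurs, or the order of the classes is the order of the distances and case 1 occurs. If its label has fewer than $k$ records, then some hit with value at most $2r$ was not kept. Thus $N^*>NJ$ and $\sum N_i\ge NJ-\delta M\ge NJ/2$, which is case 3.

The label is flagged in every case. Such points therefore make up a fraction at most $\nu^{\otimes k}(A)+20\delta$ of each row. Items 3 and 4 of Lemma 4.1 give (2.9). Taking expectations gives the total variation bound. ∎

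**Proof 4.6 (Corollary 2.2).** The variable $\varepsilon_{n+1}$ is independent of $\mathcal F_n$. By Theorem 2.2, the vector $(\varepsilon_{(1)+1},\dots,\varepsilon_{(k)+1},\varepsilon_{n+1})$ therefore converges in law to $\nu^{\otimes(k+1)}$. On $\mathcal E$,

$$\frac{Y_{(i)+1}-m(Z_n)}{s(Z_n)}=\varepsilon_{(i)+1}+O\big(r(1+|\varepsilon_{(i)+1}|)\big).$$

Both assertions follow from the continuous mapping theorem and the corresponding facts for an independent sample. ∎

**Proof 4.7 (Proposition 2.1).** Let $N=\lceil\lambda k\ell\rceil$, where $\lambda>0$ is bounded and $\lambda\ell\to\infty$. Take $W_t=0$. Let $\omega_t$ be independent standard logistic variables, independent of the errors.

Divide the first dates into $\lfloor\sqrt n\rfloor$ groups of $N$ dates, and put $U_t=in+\omega_t$ in group $i$. At the remaining dates before $n$, put $U_t=\omega_t$. Finally put $U_n=i^*n+\omega_n$, where $i^*$ is the group with the largest sum of errors $\xi_{t+1}$. Assumption (i) holds with $\gamma=0$.

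With probability tending to one, $|U_n|\le n^2$ and all the neighbors belong to group $i^*$. Within each group, the selection depends only on the $\omega_t$. The Gaussian decomposition of a partial sum along the total sum then gives

$$T=\sqrt{k/N}\;G^*+\sqrt{1-k/N}\;G .$$

Here $G$ is standard normal, and $G^*$ is an independent maximum of $\lfloor\sqrt n\rfloor$ standard normal variables. Thus $G^*/\sqrt\ell\to1$ in probability.

Cover $[-x,x]$ by $\lceil2x/r\rceil$ intervals of length $r$. In each interval, at most $k$ points have fewer than $k$ companions. The variable $\omega_n$ is exchangeable with the $N$ logistic variables of group $i^*$, so

$$P(R>r)\le2e^{-x}+\frac{2x}{\lambda r\ell}+o(1).$$

For the first assertion, fix a large $\lambda$ and take $x=\log\lambda$. Then $T\to_{\mathcal D}\mathcal N(\lambda^{-1/2},1)$. The limit of $P(T>0)$ exceeds $1/2$ by a quantity of order $\lambda^{-1/2}$, whereas $\limsup P(\mathcal E^c)=O(\lambda^{-1}\log\lambda)$.

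For the second assertion, let $\lambda\to0$ and $x\to\infty$ slowly enough that $x/(\lambda r\ell)\to0$. ∎

**Proof 4.8 (Proposition 3.1).** Choose $\theta$ with $Q/(2p)<\theta<(1-H-Q)/d$, and take $r=n^{-\theta}$ at date $n$. Then $\delta_1\to0$ and $\sqrt k\,r^p\to0$. We check the conditions in $\mathcal E$.

*The radius.* We use a covering argument of the kind in Kulkarni and Posner (1995). Cut each unit cube into $\lceil\sqrt d/r\rceil^d$ cubes of diameter at most $r$. Only the first $k$ visits to a small cube can have fewer than $k$ earlier points within distance $r$. The number of such dates up to $n$ is at most

$$Ck\,\mathcal K_n\,r^{-d}. \tag{4.10}$$

This is $o(n)$ when $\mathcal K_n=O(n^H)$.*The design.* There is nothing to check for $p=1$. For $p\ge2$ and $t>d$, the density of $Z_t$ given $\mathcal F_{t-d}$ is

$$\prod_{i=1}^d q\big(x_i-m(x_{i-d},\dots,x_{i-1})\big),$$

where $q$ is the density of $\sigma\varepsilon$ and the $x_i$ with $i\le0$ are known.

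Consider a ball centered in $\Lambda$ with radius in $\mathcal B$, and call $t$ active if this density reaches $n^{-d\kappa-5}$ on the ball. As in Lemma 4.1, only active dates fall in these balls, except with probability $Cn^{-4}$. Each factor is bounded and $m$ is Lipschitz. So (2.2) shows that, for an active date, the density is constant on the ball up to a factor $1+O(r\ell^\gamma)$.

Apply (4.1) separately to each residue class of dates modulo $d$. The sum of $\psi\psi^\top$ over any of these balls equals

$$\bar N\big(\Gamma_0+O(r\ell^\gamma)\big)+O\big(\sqrt{\bar N\ell}+\ell\big).$$

Here $\bar N$ is the sum of the conditional probabilities of the ball over active dates. The matrix $\Gamma_0$ is the mean of $\psi\psi^\top$ under the uniform law on the unit ball, and it is positive definite. If the ball contains $k$ points, then $\bar N/k\to1$.

Enlarge $L$ so that $\lambda_{\min}(\Gamma_0)\ge2/L$. By items 2 and 3 of Lemma 4.1, outside an event of probability $Cn^{-4}$, the conditional probability that only the design condition in (2.4) fails is at most $C(r+1/n)$.

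*Assertion 1.* Write $\mathcal E_t$ for the event (2.4) at date $t$. By Proof 4.4 and the Borel-Cantelli lemma, almost surely

$$P(m(Z_t)\notin\mathcal I_t^0,\ \mathcal E_t\mid\mathcal F_{t-1})\le\alpha+o(1),\qquad P(m(Z_t)\in\mathcal I_t^0,\ \mathcal E_t\mid\mathcal F_{t-1})\le1-\alpha+o(1).$$

This holds for all integers $\kappa\ge2$ together. The strong law for bounded martingale differences gives the same upper bounds for the limiting frequencies.

On the event in the statement, choose $\kappa$ larger than the growth exponent of $X$. By (4.10), the design bound and the same strong law, $\mathcal E_t$ occurs with frequency one. The two upper bounds are therefore limits. The same argument gives $\hat\tau\le2\tau\le Ck^{-1/2}$ with frequency one, which bounds the length.

*Assertion 2.* With stationary increments and fixed $k$ and $r$, the probability that the radius exceeds $r$ is nonincreasing in the date, since a longer history can only reduce the radius. By (4.10),

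$$P(R>r)\le\frac{Ck\,E\mathcal K_n}{n\,r^d}\longrightarrow0 .$$

Integrability of the increments gives $P(\|Z_n\|>n^2)\to0$. Hence $P(\mathcal E)\to1$, and (2.8) completes the proof. ∎
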